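# Near-Linear Change-Point Detection in Metric Spaces via a Ballot Estimator of the Ball Detection Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Ball detection function finds changes in a sequence of $T$ random objects from their pairwise distances. Its authors report a cost of $O(kT^2\log T)$ for $k$ change-points and ask for a faster algorithm. We use Bertrand's ballot theorem to approximate the function at any given split to within its sampling error, for any data in any metric space, in expected time $O(T\log T)$. This order cannot be improved. We then give a multiple change-point algorithm. For independent observations and a fixed confidence level, it runs in expected time $O(T\log T\log(k+2))$, makes no false detection, and finds every change whose spacing times Ball divergence exceeds a constant multiple of $\log T$, even when weaker changes are present. It locates these changes at the minimax rate. We prove that every distance-based procedure with this detection guarantee needs the same order of distance evaluations in the worst case, even in Hilbert space. A thinned version is consistent for absolutely regular sequences, given a bound on the mixing coefficients and a correspondingly larger spacing.

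**Keywords:** Ball divergence; Ballot theorem; Change-point detection; Non-Euclidean data; Query complexity.

## 1 Introduction

Inference from a long sequence of observations usually begins by dividing it into stretches with a constant distribution. When the observations are shapes, networks or curves, the distance between two of them may be the only quantity available, and each distance may be expensive. It is therefore important to know how many distances must be computed to find the changes.

Many change-point methods use distances alone. Matteson and James (2014) used the energy distance, and Chen and Zhang (2015) used similarity graphs. Wang et al. (2018) built the Ball detection function on the Ball divergence of Pan et al. (2018). Dubey and Zheng (2023) scanned distance profiles, and localized a single change at a near-optimal rate under entropy and density conditions. Song (2026) reviews the area. The energy, Ball and profile statistics all use the whole distance matrix. Zhu et al. (2021) compute Ball statistics exactly in $O(T^2\log T)$ time.

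Faster tests usually give up either power or generality. Linear-time and block kernel statistics lose power (Ramdas et al., 2015). Compression retains it under conditions on the kernel and the distribution (Domingo-Enrich et al., 2023); see Choi et al. (2026) for recent subquadratic kernel tests. For scalar means, optimal segmentation is possible in near-linear time (Kovács et al., 2023). We know of no such result for Ball statistics in general metric spaces, and Wang et al. (2018) left the reduction of their $O(kT^2\log T)$ cost as an open problem.

The difficulty is that the Ball divergence averages a squared imbalance over many balls. A divergence of order $1/T$ may come from an imbalance of order $T^{-1/2}$ on all balls, from a constant imbalance on a fraction $1/T$ of them, or from anything in between. The first case calls for many observations per ball, and the second for many balls.

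We address this by letting a ballot count decide how long each ball is examined. The results are threefold.

1. At any split of any data set, the square root of the Ball detection function can be estimated to a fixed accuracy in expected time $O(T\log T)$, and this order is necessary (Theorems 2.3.1 and 2.3.2).
2. For independent observations and error probability $\delta$, changes can be detected and located at the minimax orders in expected time $O(T\log T\log((k+1)/\delta))$. No knowledge of $k$, the spacings or the sizes of the changes is needed (Theorem 3.2.1).
3. Call spacing times Ball divergence the *energy* of a change. Suppose that an independent sequence has at most $K$ changes, and that all those of energy at least $\Gamma$ must be found with no false detection. In the parameter ranges of Theorem 3.3.1, the necessary and sufficient number of distance evaluations has order
$$\frac{T\log^2T\,\log(K/\delta)}{\Gamma}.$$

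Several ingredients have precedents. Turning coins into a coin of a prescribed bias is the Bernoulli factory problem (Keane and O'Brien, 1994). Sequential rules for populations of coins appear in Chandrasekaran and Karp (2014), Jamieson et al. (2016) and Lee and Valiant (2021), and adaptive inner sample sizes in Giles and Haji-Ali (2019). Keeping the narrowest significant windows follows Baranowski et al. (2019), Kovács et al. (2023) and Pilliat et al. (2023). The requirement to detect strong changes among weak ones follows Verzelen et al. (2023). The factor $\log K$ has the same origin as the logarithm in noisy computation (Feige et al., 1994). The main new tools are the two-ballot estimator and an information inequality showing that one distance is informative at only boundedly many levels of imbalance.

Section 2 introduces the estimator. Section 3 gives the change-point algorithm, its consistency and its optimality. Section 4 concludes. All proofs are in the Appendix.

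## 2 The Ball Detection Function from Few Distances

### 2.1 Review of Ball Divergence

Let $(\mathrm A,\rho)$ be a separable metric space with closed balls $\bar B(x,r)$. For Borel probabilities $\mu,\nu$ and $\omega=(\mu+\nu)/2$, the Ball divergence with scale parameter $1/2$ (Wang et al., 2018) is
$$D_{1/2}(\mu,\nu)=\iint[\mu-\nu]^2\big(\bar B(x,\rho(x,y))\big)\,\omega(dx)\,\omega(dy)\in[0,1].$$
It is at least one quarter of the divergence of Pan et al. (2018), so it separates distinct laws on finite-dimensional Banach spaces. On some metric spaces it does not separate them (Davies, 1971). Our guarantees are stated in terms of its value and need no further assumption on $\mathrm A$.

Given $Z_1,\dots,Z_T$, put $B_{ij}=\bar B(Z_i,\rho(Z_i,Z_j))$. For integers $0\le S<M<L\le T$, the *imbalance* of this ball is
$$m_{ij}=\frac1{M-S}\sum_{u=S+1}^M I(Z_u\in B_{ij})-\frac1{L-M}\sum_{v=M+1}^L I(Z_v\in B_{ij}).$$
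The sample divergence and the Ball detection function in sample are
$$D(S,M,L)=\frac1{(L-S)^2}\sum_{i,j=S+1}^L m_{ij}^2,\qquad V(S,M,L)=n_0D(S,M,L),$$
where $n_0=(M-S)(L-M)/(L-S)\le T/4$.

A *procedure* sees the data only by evaluating distances $\rho(Z_u,Z_v)$. It may choose them adaptively and at random. A distance evaluation, an arithmetic operation and a uniform random index each take unit time. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.2 The Ballot Coin

Fix $S<M<L$. A *vote* on $B_{ij}$ is obtained as follows. Draw $u$ uniformly from $(S,M]$ and $v$ uniformly from $(M,L]$. Return $I(Z_u\in B_{ij})-I(Z_v\in B_{ij})$ if it is nonzero, and a fair random sign otherwise. Given the data and the ball, votes are independent signs with mean $m_{ij}$.

**Definition 2.2.1.** A toss of the *ballot coin with horizon $n$* draws $i,j$ independently and uniformly from $(S,L]$ and sets $U_0=U_0'=0$. In round $t=1,\dots,n$ it takes these steps.

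1. Add one new vote on $B_{ij}$ to each of the two counts, giving $U_t$ and $U_t'$.
2. If $U_tU_t'=0$, stop with *tails*.
3. Otherwise, if $U_t^2>16t\log(2n)$ or $t=n$, stop with *heads*.

**Theorem 2.2.1.** *For any fixed data and any $n\ge1$, the probability $p$ of heads satisfies*
$$D(S,M,L)\le p\le D(S,M,L)+2/n .$$
*The expected number of rounds is at most $3+37\log(2n)$.*

One count avoids a tie forever with probability $|m_{ij}|$. Using two counts squares this probability, which produces the Ball divergence. It also makes a balanced ball survive $t$ rounds with probability at most $1/t$, which produces the logarithmic cost. The coin uses only comparisons of distances.

### 2.3 The Ballot Estimator in Sample

For $\epsilon>0$, let $R=\lceil n_0/\epsilon^2\rceil$. Toss the coin $R$ times with horizon $R$, and let $\tilde V$ be $n_0$ times the proportion of heads. Write $V=V(S,M,L)$.

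**Theorem 2.3.1.** *For any fixed data, $\tilde V$ is computed in expected time at most $CR\log(2R)$, and*
$$P\big(|\tilde V^{1/2}-V^{1/2}|>\epsilon(2+x)\big)\le2e^{-x^2}\qquad(x>0).$$

The theorem is conditional on the data, so it holds under any serial dependence. If $\epsilon\to0$, however slowly, then $\tilde V-V=o_P(1+V^{1/2})$. Any limit law of $V$ under the null hypothesis, or of a centered version of $V/\sqrt{n_0}$ under an alternative, therefore holds for $\tilde V$ as well.

The proofs of Theorems 2.2.1 and 2.3.1 use only that $D$ is an average of squared means of votes. They also apply to the distance-profile statistic of Dubey and Zheng (2023) at a given split, divided by the diameter, with a uniformly drawn radius. They apply to the unweighted squared Ball covariance of Pan et al. (2020) too. There the vote is built from $a_u(b_u-b_v)$, where $a$ and $b$ indicate the two marginal balls and $u,v$ are uniform on the sample.

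The next theorem shows that the logarithm cannot be removed.

**Theorem 2.3.2.** *There is an absolute $d_0>0$ such that the following holds for $0<d\le d_0$ and $0<\delta\le1/4$. Consider testing $\mu=\nu$ against $D_{1/2}(\mu,\nu)\ge d$ from two independent iid samples, with both error probabilities at most $\delta$.*

*(a) If both sample sizes are at least $Cd^{-1}\log(1/\delta)$, one test achieves this on all separable metric spaces in expected time at most $Cd^{-1}\log(1/d)\log(1/\delta)$.*

*(b) Whatever the sample sizes, a procedure that achieves this for all finitely supported laws on $\ell^2$ makes at least $cd^{-1}\log(1/d)\log(1/\delta)$ distance evaluations in expectation under some null law.*

*(c) Fix $\epsilon>0$ and let $T$ be a sufficiently large multiple of $8$. Suppose that a procedure estimates $V(0,T/2,T)^{1/2}$ within $\epsilon$, with probability at least $7/8$, on every data set in $\ell^2$. Then on some data set it makes at least $c_\epsilon T\log T$ evaluations in expectation, where $c_\epsilon>0$ depends only on $\epsilon$.*

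## 3 Detection of Change-Points

### 3.1 Hierarchical Algorithm

A *window* is a pair $W=(M,h)$ with half-width $h\in\{4,8,16,\dots\}$ and center $M\in h\mathbb Z$, where $h\le M\le T-h$. Its *span* is the open interval $(M-h,M+h)$. Put $D(W)=D(M-h,M,M+h)$. Let $X(W)$ be the number of heads in $h$ new tosses of the corresponding coin with horizon $h$. For $h>4$, the *children* of $W$ are the at most five windows $(M',h/2)$ with $|M'-M|\le h$. Set $\lambda=20\log T$.

**Algorithm 1** (input: an error probability $\delta$).

The subroutine Scan$(s)$ has two steps.

- For each window with $h\ge\lambda$, toss its coin $\lceil hs/\lambda\rceil$ times with horizon $h$. If a head appears, draw $X(W)$, and *flag* $W$ if $X(W)\ge\lambda$.
- Go through the flagged windows in order of increasing $h$. *Keep* a window if its span is disjoint from those already kept.

The main procedure has three steps.

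1. Run Scan$(\log(8/\delta))$, and let $k_1$ be the number of kept windows.
2. Run Scan$(\log(8(k_1+1)/\delta))$ afresh. Report the spans of its kept windows and their number $\hat k$.
3. Starting from each reported window, repeatedly draw $X$ for all children and move to a child with the largest value, until $h=4$. Report the final center as the location estimate.

The first scan serves only to find how much confidence the second one needs. This search replaces the greedy maximization of Wang et al. (2018) and need not return the same estimates.

### 3.2 Consistency

**Assumption 3.1.** There are $0=T_0<T_1<\dots<T_k<T_{k+1}=T$ such that $Z_t$ has law $\mu_j$ for $T_{j-1}<t\le T_j$, and $\mu_j\ne\mu_{j+1}$.

All these quantities may depend on $T$. For $1\le j\le k$, put
$$\Delta_j=\min(T_j-T_{j-1},\,T_{j+1}-T_j),\qquad D_j=D_{1/2}(\mu_j,\mu_{j+1}).$$
The *energy* of $T_j$ is $\Delta_jD_j$.

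**Theorem 3.2.1.** *There is an absolute constant $C_1$ with the following property. Suppose that the observations are independent and satisfy Assumption 3.1, that $T\ge8$, and that $1/T\le\delta\le1/4$. Call $T_j$ strong if $\Delta_jD_j\ge C_1\log T$. There is an event $\Omega$ of probability at least $1-\delta$ on which:*

*(a) the reported spans are disjoint, and each contains a change-point;*

*(b) every strong $T_j$ lies in a reported span of length at most $C_1\log T/(4D_j)\le\Delta_j/4$.*

*In particular, $\hat k=k$ on $\Omega$ if all change-points are strong. Moreover:*

*(c) for each strong $T_j$, the estimate $\hat T_j$ obtained from its span satisfies $|\hat T_j-T_j|\le C_1\log T/D_j$ on $\Omega$, and*
$$P\big(\Omega,\ |\hat T_j-T_j|>x/D_j\big)\le Ce^{-cx}\qquad(x>0);$$

*(d) the expected running time is at most $CT\log T\log((k+1)/\delta)$. On arbitrary fixed data it is at most $CT\log^2T$.*

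For two unit-variance normal laws whose means are $\kappa\le1$ apart, $D_{1/2}$ has order $\kappa^2$. By Lemmas 1 and 2 of Wang, Yu and Rinaldo (2020), neither the energy level $\log T$ nor the localization rate $1/D_j$ can therefore be improved in order in general, even with unlimited computation.

For dependent data, let $\beta(l)$ be the supremum over $t$ of the absolute regularity coefficient between $(Z_u)_{u\le t}$ and $(Z_u)_{u\ge t+l}$.

**Corollary 3.2.2.** *Suppose that Assumption 3.1 holds. Let $g\ge1$ be an integer such that $T'=\lfloor T/g\rfloor\ge8$ and $\Delta_jD_j\ge2C_1g\log T$ for all $j$. Apply Algorithm 1 with $\delta=1/T'$ to $Z_g,Z_{2g},\dots,Z_{T'g}$. With probability at least $1-1/T'-T'\beta(g)$,*
$$\hat k=k\quad\text{and}\quad|g\hat T_j-T_j|\le Cg\log T/D_j\ \text{ for all }j.$$
*The expected running time is at most $CT'\log^2T$.*

Wang et al. (2018) assume $\beta(l)=O(l^{-1-r})$ and spacings at least $aT^b$. If the $D_j$ are bounded away from zero, the choice $g=\lceil T^{1/(2+r)}\log T\rceil$ gives consistency in sublinear time for every $b>1/(2+r)$.

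### 3.3 Optimality

**Definition 3.3.1.** A procedure is *$(\Gamma,K,\delta)$-valid* if the following holds for every independent sequence of length $T$ in a separable metric space with at most $K$ change-points. With probability at least $1-\delta$, it reports disjoint open intervals such that each contains a change-point, and every $T_j$ of energy at least $\Gamma$ lies in one of length at most $\Delta_j/2$.

Let $Q^*$ be the infimum, over valid procedures, of the worst-case expected number of distance evaluations on this class.

**Theorem 3.3.1.** *Let $T$ exceed an absolute constant, and suppose that*
$$4\le K\le T,\qquad T^{-1/2}\le\delta\le1/4,\qquad C_1\log T\le\Gamma\le T^{1/8}.$$
*Then*
$$c\,\frac{T\log^2T\,\log(K/\delta)}{\Gamma}\ \le\ Q^*\ \le\ C\,\frac{T\log^2T\,\log(K/\delta)}{\Gamma}.$$
*The upper bound also holds for the running time. The lower bound holds even if validity is required only for finitely supported laws on $\ell^2$.*

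*If validity is required only for sequences in which every change-point has energy at least $\Gamma$, then $cT\log T\log(K/\delta)/\Gamma$ evaluations are still necessary.*

At $\Gamma=C_1\log T$, the order of $Q^*$ is $T\log T\log(K/\delta)$. Algorithm 1 attains it without knowing $K$. Of the two factors $\log T$ in the general formula, one pays for the unknown length of a segment. The other pays for the unknown way in which its divergence is spread over balls.

## 4 Conclusion

Two ballot counts on a random ball give a coin whose bias is almost the sample Ball divergence, at logarithmic expected cost. For independent sequences and fixed confidence, this brings Ball change-point detection from $O(kT^2\log T)$ to $O(T\log T\log(k+2))$, with minimax detection and localization orders. Under Definition 3.3.1 the cost is optimal up to a constant.

Two questions remain. If weak changes are excluded in advance, our bounds differ by one factor $\log T$. For dependent sequences, Theorem 2.3.1 holds unchanged, but the segmentation result uses thinning and we do not claim that it is optimal. The constants in the proofs have not been optimized, and we have not studied finite-sample performance.

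## Appendix

We use the Chernoff bounds $P(Y\le a/2)\le e^{-a/8}$ if $EY\ge a$, and $P(Y\ge2a)\le e^{-a/3}$ if $EY\le a$, for a sum $Y$ of independent $[0,1]$ variables. We write $\mathrm{KL}$ for the Kullback–Leibler divergence.

### A.1 Proofs of Theorems 2.2.1 and 2.3.1

*Proof of Theorem 2.2.1.* Condition on $(i,j)$, put $m=m_{ij}$, and continue both counts up to time $n$. Given $U_t$, all orders of the first $t$ votes are equally likely. By Bertrand's ballot theorem (Feller, 1968, Chapter III), the conditional probability that $U_1,\dots,U_t$ are all nonzero is $|U_t|/t$.

Let $A_t$ be the event that neither count vanishes at times $1,\dots,t$. Then $P(A_t)=(E|U_t|/t)^2$. Since $|EU_t|\le E|U_t|\le(EU_t^2)^{1/2}$,
$$m^2\le P(A_t)\le m^2+1/t.\tag{1}$$

Put $\gamma=4\log(2n)$. Let $\mathcal G$ be the event that $|U_t-mt|$ and $|U_t'-mt|$ are at most $\sqrt{\gamma t}$ for all $t\le n$. Hoeffding's inequality gives $P(\mathcal G^c)\le4ne^{-\gamma/2}=1/n$.

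The event $A_n$ implies heads. Conversely, suppose that $\mathcal G$ holds and the coin stops with heads at time $t<n$. Then $|U_t|>2\sqrt{\gamma t}$, so $|m|t>\sqrt{\gamma t}$. Hence $|m|t'>\sqrt{\gamma t'}$ for all $t'\ge t$, neither count can vanish between times $t$ and $n$, and $A_n$ holds. By (1), the probability of heads lies in $[m^2,m^2+2/n]$. Averaging over $(i,j)$ proves the first claim.

Let $\tau$ be the number of rounds, and let $1\le t<n$. Always $P(\tau>t)\le P(A_t)$. If $m^2t>9\gamma$, then $|U_t|>2\sqrt{\gamma t}$ on $\mathcal G$, so $P(\tau>t)\le1/n$. Therefore
$$E\tau\le2+\sum_{1\le t<n,\ m^2t\le9\gamma}(m^2+1/t)\le3+9\gamma+\log n.\qquad\square$$

*Proof of Theorem 2.3.1.* Let $\hat p$ be the proportion of heads. The Kullback–Leibler divergence between Bernoulli laws with means $a$ and $p$ is at least $(\sqrt a-\sqrt p)^2$. The relative entropy form of Chernoff's bound thus gives
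$$P\big(|\sqrt{\hat p}-\sqrt p|>x/\sqrt R\big)\le2e^{-x^2}.$$
Theorem 2.2.1 gives $|\sqrt p-\sqrt D|\le\sqrt{2/R}$ and the time bound. Multiply the deviations by $\sqrt{n_0}\le\epsilon\sqrt R$. $\square$

### A.2 The sample divergence on one window

**Lemma A.1.** *Let $h$ be a positive multiple of $4$, let $Z_{M-h+1},\dots,Z_{M+h}$ be independent, and put $D=D(M-h,M,M+h)$. Let $X$ count the heads in $h$ tosses with horizon $h$, and put $c_1=2^{-13}$.*

*(a) If $(M-h,M+h)$ contains no change-point, then*
$$Ee^{hD/4}\le3,\qquad E(hD)\le5,\qquad EX\le7,\qquad P(X\ge x)\le5e^{-x/5}.$$

*(b) If it contains exactly one change-point $T_j$, and $|T_j-M|\le h/2$, then $P(D<c_1D_j)\le4e^{-c_1hD_j}$.*

*Proof.* For a signed measure $\sigma$, put $\|\sigma\|^2=(2h)^{-2}\sum_{u,v}\sigma(B_{uv})^2$, with $u,v\in(M-h,M+h]$. This defines a random seminorm. Let $\hat\sigma$ be the difference of the empirical measures of the two halves, and let $\bar\sigma$ be the difference of their average laws. Then $D=\|\hat\sigma\|^2$. Put $\xi=\|\hat\sigma-\bar\sigma\|$.

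Fix $u,v$ and condition on $Z_u,Z_v$. These two observations contribute at most $2/h$ in absolute value to $(\hat\sigma-\bar\sigma)(B_{uv})$. The remainder $\zeta$ is a sum of at most $2h$ independent centered terms, each with range $1/h$. It is sub-Gaussian with variance proxy $1/(2h)$, so $Ee^{h\zeta^2/2}\le\sqrt2$. It follows that
$$E\exp\{h(\hat\sigma-\bar\sigma)(B_{uv})^2/4\}\le\sqrt2\,e^{2/h}\le3 .$$
Jensen's inequality over $(u,v)$ gives
$$Ee^{h\xi^2/4}\le3.\tag{2}$$

In case (a), $D=\xi^2$. This gives the first bound, and Jensen's inequality gives the second. The heads probability satisfies $hp\le hD+2$, so $EX\le7$. Since $e^{1/5}-1\le1/4$, we also have $Ee^{X/5}\le Ee^{hp/4}\le3e^{1/2}\le5$.

In case (b), write $\mu,\nu$ for the two laws. Then $\bar\sigma=(1-|T_j-M|/h)(\mu-\nu)$, and the scalar factor is at least $1/2$. Put $f(x,y)=[\mu-\nu]^2(\bar B(x,\rho(x,y)))\in[0,1]$. The number $D_j$ is the average of the integrals of $f$ against the four products of $\mu$ and $\nu$, so one of these integrals is at least $D_j$.

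Each law occurs at least $h/2$ times in the window. We can therefore choose disjoint index sets $J_1,J_2$ of size $a=h/4$, each with a single law, such that
$$F=a^{-2}\sum_{u\in J_1,\,v\in J_2}f(Z_u,Z_v)$$
has mean at least $D_j$. Splitting $J_1\times J_2$ into $a$ perfect matchings writes $F$ as an average of means of $a$ iid terms. By Jensen's inequality for the exponential, Chernoff's bound applies to $F$ (Hoeffding, 1963). Hence $P(F\le D_j/2)\le e^{-hD_j/32}$.

Outside this event, $\|\bar\sigma\|^2\ge\frac14\cdot\frac1{64}F\ge D_j/512$. By (2), $\xi^2\le D_j/2048$ except with probability $3e^{-c_1hD_j}$. When both inequalities hold, the triangle inequality gives $D\ge D_j/2048$. $\square$

### A.3 Proofs of Theorem 3.2.1 and Corollary 3.2.2

*Proof of Theorem 3.2.1.* Put $C_2=40/c_1$ and $C_1=16C_2$. For a strong $T_j$, let $h_j$ be the least power of two with $h_jD_j\ge C_2\log T$. Then
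$$\lambda\le h_j\le C_1\log T/(8D_j)\le\Delta_j/8 .$$
Let $W_j$ be a window of half-width $h_j$ whose center is within $h_j/2$ of $T_j$. Call a window *clean* if its span contains no change-point.

*Detection.* There are at most $T/2$ windows. For each scan, imagine that $X(W)$ is drawn in advance for all of them. Let $\Omega_1$ be the event that neither scan flags a clean window. Lemma A.1(a) gives $P(\Omega_1^c)\le5Te^{-\lambda/5}=5T^{-3}$. On $\Omega_1$, claim (a) holds.

Suppose that $\Omega_1$ holds and a scan flags $W_j$. Then it keeps a window of half-width at most $h_j$ whose span meets that of $W_j$. This span lies within $3.5h_j<\Delta_j$ of $T_j$, and it is not clean. It therefore contains $T_j$ and no other change-point. Its length is at most $2h_j$, as (b) requires.

Let $\Omega_2$ be the event that $h_jD(W_j)\ge2\lambda$ for every strong $T_j$. Lemma A.1(b) gives $P(\Omega_2^c)\le4T^{-39}$. Condition on data in $\Omega_2$. Then Scan$(s)$ fails to flag a given $W_j$ with probability at most
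$$e^{-2s}+e^{-\lambda/4}\le e^{-s},$$
because $\log32\le s\le\log(8T^2)$ in both scans.

Let $k'$ be the number of strong change-points. By Markov's inequality, the first scan flags at least half of the $W_j$, except with probability $\delta/4$. On $\Omega_1$ this implies $k_1\ge k'/2$. Given any first scan with $k_1\ge k'/2$, the second scan misses some $W_j$ with probability at most $k'\delta/(8(k_1+1))\le\delta/4$.

Let $\Omega$ be the event that $\Omega_1$ holds and the second scan flags every $W_j$. Then $P(\Omega^c)\le\delta/2+5T^{-3}+4T^{-39}\le\delta$. This proves (a) and (b).

*Localization.* If step 3 passes through a window of half-width $h$ whose span contains $T_j$, the later moves total less than $2h$. The final error is then at most $3h$. Applying this to the starting window gives the first bound in (c).

For the second bound, imagine that the descent for $T_j$ uses values $X(W)$ drawn in advance. For each power of two $h\in[4,h_j/2]$, fix a window $W^*$ of half-width $h$ with center nearest to $T_j$. Let $E_h$ be the event that $X(W^*)>X(W)$ for all clean windows $W$ of half-width $h$ centered within $4h$ of $T_j$. There are at most nine such windows. Compare each count with $c_1hD_j/2$. Lemma A.1 and Chernoff's bound give
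$$P(E_h^c)\le50e^{-c_1hD_j/10}.$$

Suppose that the current window has half-width $2h$ and its span contains $T_j$. Then $W^*$ is one of its children, and every child either is clean or contains $T_j$ in its span. On $E_h$, the next span therefore contains $T_j$.

For $x\ge12$, let $h_0\ge4$ be the largest power of two not exceeding $x/(3D_j)$. On $\Omega$, an error larger than $x/D_j$ forces $E_h$ to fail for some $h\ge h_0$. Since $h_0D_j\ge x/6$, the sum of these probabilities is at most $Ce^{-cx}$. Increasing $C$ covers $x<12$.

*Time.* Conditionally on the data and the past, each toss takes expected time $O(\log T)$. Keeping disjoint spans takes $O(T)$ time per half-width. It remains to count tosses.

Step 3 uses at most $5h$ tosses for a reported window of half-width $h$. The spans are disjoint, so the total is $O(T)$. A scan uses at most $3h$ tosses per window, because $1\le s\le\lambda$. This gives $O(T\log T)$ tosses on any data, and proves the last claim in (d).

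For independent data, put $s^*=\log(8(k+1)/\delta)$. Unless the first scan flags a clean window, $k_1\le k$ and both scans have $s\le s^*$. The exception has probability at most $5T^{-3}$ and contributes $O(1)$ expected tosses.

When $s\le s^*$, the initial tosses on a window number at most $2hs^*/\lambda$. Given the data and $s$, the probability of a head among them is at most $2hs^*p/\lambda$, and a head costs $h$ more tosses. A clean window has $E(hp)\le7$. The initial tosses on all windows and the further tosses on clean windows thus have expectation at most
$$\sum_h\frac Th\cdot\frac{16hs^*}{\lambda}\le CTs^*$$
per scan. At most $\min(2k,T/h)$ windows of half-width $h$ are not clean. Their further tosses number at most $\sum_h\min(2kh,T)\le CT\log(k+2)$. This proves (d). $\square$

*Proof of Corollary 3.2.2.* Split off the last observation repeatedly. This shows that the law of the thinned sequence is within $T'\beta(g)$ in total variation of the product of its marginals.

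Since $\Delta_j\ge2g$, its change-points are the $\lfloor T_j/g\rfloor$. Their divergences are $D_j$, and their spacings are at least $\lfloor\Delta_j/g\rfloor\ge\Delta_j/(2g)$. All are strong, so Theorem 3.2.1 applies under the product law. The time bound is the one for arbitrary data. $\square$

### A.4 An information inequality

Consider a finite array of signs. Under $P_0$, its entries are independent and fair. For $l=1,\dots,J$, put $m_l=2^{-l}$ and fix $q_l\in(0,1/2]$. Under $P_l$, each row independently receives a hidden sign $\sigma$, equal to $+1$ or $-1$ with probability $q_l/2$ each and to $0$ otherwise. Given these signs, the entries are independent, with mean $\sigma m_l$ in a row of sign $\sigma$.

**Lemma A.2.** *Suppose that an adaptive rule reads a random number $Q$ of distinct entries. It may use auxiliary randomness that is independent of the array and has the same law under all hypotheses. The laws of its transcript satisfy*
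$$\sum_{l=1}^J\frac{\mathrm{KL}(P_0\|P_l)}{q_lm_l^2}\le135\,E_0Q .$$

The right side does not grow with $J$.

*Proof.* Condition on the auxiliary randomness. Fix a level, drop the index $l$, and put $\theta=\operatorname{artanh}m$. Suppose that $t$ entries of row $a$ have been read and their sum is $w$. Put
$$\Lambda_a=\Lambda(t,w)=(1-m^2)^{t/2}\cosh(w\theta).$$
Reading a new entry $y$ of this row multiplies $\Lambda_a$ by $1+ym\tanh(w\theta)$. Under $P_0$, $\Lambda_a$ is thus a positive martingale that starts at $1$ and has boundedly many steps. The likelihood ratio of the transcript is $\prod_a\{1+q(\Lambda_a-1)\}$.

For $z\ge-1/2$ we have $z-\log(1+z)\le\min(z^2,|z|)$. Using $E_0\Lambda_a=1$ for the final values, we obtain
$$\mathrm{KL}(P_0\|P_l)\le q\sum_aE_0\min\{(\Lambda_a-1)^2,|\Lambda_a-1|\}.$$

Let $\Lambda_a^*$ be the martingale stopped when it first leaves $(1/2,3/2)$. If it never leaves, the minimum above is at most $(\Lambda_a^*-1)^2$. If it leaves, the conditional expectation of the final $|\Lambda_a-1|$ at that time is at most $\Lambda_a^*+1\le10(\Lambda_a^*-1)^2$. Orthogonality of martingale increments now gives
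$$\mathrm{KL}(P_0\|P_l)\le10q\sum_aE_0(\Lambda_a^*-1)^2\le\tfrac{45}{2}\,qm^2\,E_0\sum_{\text{reads}}I\big(\tfrac12<\Lambda(t,w)<\tfrac32\big)\tanh^2(w\theta).$$
Here $(t,w)$ is the state of the row just before the read. Restoring the index $l$, it suffices to show that for every $(t,w)$,
$$\sum_lI\big(\tfrac12<\Lambda_l(t,w)<\tfrac32\big)\tanh^2(w\theta_l)\le6.\tag{3}$$

For $m\le1/2$ we have $m\le\theta\le1.1m$ and $m^2\le-\log(1-m^2)\le1.2m^2$. The levels with $m_l|w|\le1/2$ contribute at most $1.21\cdot\frac14\cdot\frac43<1$ to (3). At most three levels have $1/2<m_l|w|\le4$.

Finally, let $m|w|>4$ and $|\log\Lambda(t,w)|\le\log2$. Since $|x|-\log2\le\log\cosh x\le|x|$,
$$0.6\,m|w|\le-\tfrac t2\log(1-m^2)\le1.3\,m|w| .$$
Thus $|w|/t\le m\le2.6|w|/t$, which holds for at most two levels. This proves (3). $\square$

### A.5 A family of laws on Hilbert space

Fix an integer $G\ge2$. The *anchors* are the pairs $x=(i,\sigma)\in\{1,\dots,G\}\times\{-1,0,1\}$. The *targets* are the sign vectors $y$ indexed by the anchors. Put $\rho(x,y)=1+\eta$ if $y_x=-1$. All other distances between distinct points are $1$. Take finitely many copies of this space, with distance $2$ between different copies.

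At $\eta=0$, send a point $z$ of copy $b$ to $e_z/\sqrt2+\sqrt{3/2}\,e_b$, where all the vectors $e$ are orthonormal. This is an isometry onto an affinely independent set. The Gram matrix computed from the distances to one base point is thus positive definite, and it remains so for small $\eta>0$. Fix such an $\eta$. The space is then a finite subset of $\ell^2$.

For $q,m\in[0,1/2]$, define a law $\Pi_{q,m}$ on a copy as follows.

- With probability $1/2$, draw an anchor. Its index $i$ is uniform. Independently, $\sigma=\pm1$ with probability $q/2$ each, and $\sigma=0$ otherwise.
- With probability $1/2$, draw a target with independent coordinates and $Ey_{(i,\sigma)}=\sigma m$.

On one copy,
$$D_{1/2}(\Pi_{q,0},\Pi_{0,m})\ge qm^2/256.\tag{4}$$
Indeed, the center of the ball is an anchor with $\sigma\ne0$ with probability $q/4$. The point defining the radius is a different anchor with probability at least $1/4$. The ball then consists of all anchors and the targets with $y_x=1$, and its masses under the two laws differ by $m/4$.

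Two such laws on different copies have $D_{1/2}\ge1/128$. To see this, use the balls defined by two distinct anchors of the first copy. They have weight at least $\frac14\cdot\frac18$ and mass difference at least $1/2$.

Now let the $Z_t$ be independent, with laws $\Pi_{q_t,m_t}$ on prescribed copies. Define the *ideal model* for their distance matrix as follows. Each time is independently an anchor or a target, with equal probabilities, and all points are distinct. An anchor at time $a$ has a hidden sign $\sigma_a$ drawn with parameter $q_a$. For an anchor $a$ and a target $t$ in the same copy, the distance is determined by a sign $Y_{at}$. Given the types and hidden signs, the $Y_{at}$ are independent with means $\sigma_am_t$.

The true and ideal matrices can be coupled to agree unless two anchors share an index or two targets coincide. This has probability at most $T^2(G^{-1}+2^{-G})$. Choose $G$ to make it at most $\delta/(4T^2)$.

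We may assume that no distance is evaluated twice. Passing to the ideal model then changes the expected cost by at most $1$. An error probability $\delta\le1/4$ becomes at most $\delta'=5\delta/4\le5/16$. Below we work in the ideal model and reveal all types for free. By data processing, a test with both errors at most $\delta'$ requires
$$\mathrm{KL}\ge(1-2\delta')\log\frac{1-\delta'}{\delta'}\ge\max\{1/4,\ c\log(1/\delta)\}.\tag{5}$$

### A.6 Proof of Theorem 2.3.2

(a) Use $h=4\lceil Cd^{-1}\log(1/\delta)\rceil$ observations from each sample. Toss the coin $h$ times with horizon $\lceil16/(c_1d)\rceil$. Reject if there are more than $c_1dh/2$ heads.

By Lemma A.1 and Theorem 2.2.1, except with probability $4e^{-chd}$, we have $p\le c_1d/4$ under the null hypothesis and $p\ge c_1d$ under the alternative. The Chernoff bounds make both errors at most $\delta$ when $C$ is large. Theorem 2.2.1 gives the time.

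(b) Let $J=\lfloor\log_4(1/(512d))\rfloor$, and put $q_l=256d\,4^l\le1/2$ for $l\le J$. Under the null hypothesis, both laws are $\Pi_{0,0}$. Under alternative $l$, they are $\Pi_{q_l,0}$ and $\Pi_{0,m_l}$, whose divergence is at least $d$ by (4).

Given the types, the signs between anchors of the first sample and targets of the second form the array of Lemma A.2. All other signs are fair and independent of this array, so they are auxiliary randomness. The lemma and (5) give
$$135\,E_0Q\ge\frac{cJ\log(1/\delta)}{256d}.$$
For small $d_0$, this proves (b).

(c) Here $h=T/2$ and $V=hD/2$. Under the null hypothesis, $P(V>20)\le1/8$ by Lemma A.1(a). Take $d=C_\epsilon/T$ with $C_\epsilon$ large. Under the alternative, Lemma A.1(b) gives $V^{1/2}>\sqrt{20}+2\epsilon$ with probability at least $7/8$. Thresholding the estimate at $\sqrt{20}+\epsilon$ is then a test with both errors at most $1/4$. Apply (b). $\square$

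### A.7 Proof of Theorem 3.3.1

*Upper bound.* If $\Gamma<2C_1\log T$, use Algorithm 1. Otherwise put $g=\lfloor\Gamma/(2C_1\log T)\rfloor$, apply the algorithm to $Z_g,Z_{2g},\dots$, and multiply the reported spans by $g$. The thinned length is at least $\sqrt T\ge1/\delta$.

A change-point $i$ of the thinned sequence implies an original change-point in $[ig,(i+1)g)$. This interval lies in $(ag,bg)$ whenever $a<i<b$ are integers. As in Corollary 3.2.2, each $T_j$ of energy at least $\Gamma$ gives a strong change-point $\lfloor T_j/g\rfloor$ of the thinned sequence. Its rescaled span has length at most $gC_1\log T/(4D_j)\le\Delta_j/8$.

Theorem 3.2.1 now gives validity and expected time at most $C(T/g)\log T\log(K/\delta)$, as required.

*Lower bound.* We may assume $K\le\sqrt T$, since this changes $\log(K/\delta)$ by at most a constant factor.

*Step 1: a prior.* Let $N=\lfloor K/4\rfloor$, and let $H$ be the largest power of two not exceeding $T/N$. Then $NH\ge T/2$ and $H\ge2\sqrt T$. Divide time into $N$ blocks of length $H$, and append the remainder to the last block. Each block uses its own copy of the space in A.5.

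The blocks are independently *inactive* or *active*, with probability $1/2$ each. An inactive block has law $\Pi_{0,0}$ throughout. For an active block, make three uniform choices:

- a power of two $h\in[T^{1/4},T^{1/2}]$, out of $J'\ge c\log T$ possibilities;
- one of the $H/(2h)$ dyadic intervals $\mathcal I$ of length $2h$ among the first $H$ times of the block;
- a level $l\in\{1,\dots,J\}$, where $J=\lfloor(\log_2T)/20\rfloor$.

Put $q=256\Gamma4^l/h$. Then $q\le256T^{-1/40}\le1/2$ for large $T$. Use $\Pi_{q,0}$ on the left half of $\mathcal I$, $\Pi_{0,m_l}$ on its right half, and $\Pi_{0,0}$ on the rest of the block.

There are at most $4N\le K$ change-points. By (4), the midpoint of $\mathcal I$ has energy at least $\Gamma$. Declare a block active if some reported interval lies inside it. For every configuration, a valid procedure then classifies all blocks correctly with probability at least $1-\delta'$.

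Let $P_b^0$ and $P_b^1$ be the laws of the transcript given that block $b$ is inactive or active, with everything else drawn from the prior. Put $\mathcal L_b=dP_b^1/dP_b^0$ and $\mathcal K_b=\mathrm{KL}(P_b^0\|P_b^1)$. Expectations without a subscript refer to the full prior.

*Step 2: the information that is needed.* The likelihood of a transcript factors over blocks, so the blocks are independent under the posterior. The posterior odds of block $b$ being active are $\mathcal L_b$. Any decision on that block is wrong with posterior probability at least $\frac12\min(\mathcal L_b,1)$. Hence
$$E\Big[1-\exp\Big(-\tfrac12\sum_b\min(\mathcal L_b,1)\Big)\Big]\le\delta' .$$
By Markov's inequality, with probability at least $1/2$,
$$\sum_b\min(\mathcal L_b,1)\le-2\log(1-2\delta')\le8\delta .$$
On this event, Jensen's inequality gives $\sum_b\log^+(1/\mathcal L_b)\ge N\log(N/(8\delta))$.

Under $P_b^0$, the mean of $\log^+(1/\mathcal L_b)$ is $\mathcal K_b+E_b^0\log^+\mathcal L_b\le\mathcal K_b+1$. Under $P_b^1$, it is $E_b^0[\mathcal L_b\log^+(1/\mathcal L_b)]\le1$. Consequently,
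$$\sum_b\mathcal K_b\ge N\{\log(N/(8\delta))-2\}.$$
Also $\mathcal K_b\ge1/4$ by (5). Since $N\ge K/8$, the two bounds together yield
$$\sum_b\mathcal K_b\ge cN\log(K/\delta).\tag{6}$$

*Step 3: the information that is available.* Let $Q_b$ count the evaluated pairs inside block $b$. Let $Q_{\mathcal I}$ count those with one index in each half of $\mathcal I$. A pair is separated in this way by at most one dyadic interval, so $\sum_{\mathcal I}Q_{\mathcal I}\le Q_b$.

Fix $\mathcal I$, and let $P_b^{\mathcal I,l}$ be the law of the transcript when block $b$ uses $\mathcal I$ and level $l$. Given the types, the signs between anchors in the left half and targets in the right half form the array of Lemma A.2. Everything else is independent of this array and has the same law under $P_b^0$ and all the $P_b^{\mathcal I,l}$. Since $qm_l^2=256\Gamma/h$,
$$\sum_{l=1}^J\mathrm{KL}(P_b^0\|P_b^{\mathcal I,l})\le\frac{C\Gamma}{h}\,E_b^0Q_{\mathcal I}.$$

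In an active block, the pair $(\mathcal I,l)$ has prior probability $2h/(HJJ')$. Convexity of $\mathrm{KL}$ and the inequality $E_b^0Q_b\le2EQ_b$ give
$$\mathcal K_b\le\frac{C\Gamma}{HJJ'}\,EQ_b.\tag{7}$$
Combining (6) and (7),
$$E\sum_bQ_b\ge\frac{cNHJJ'\log(K/\delta)}{\Gamma}\ge\frac{cT\log^2T\,\log(K/\delta)}{\Gamma}.$$
Some configuration has at least this expected cost.

*Step 4: sequences without weak changes.* Modify the prior so that $h=H/2$ and $\mathcal I$ is always the whole block. In the last block, the remainder belongs to the right half. We still have $q\le1/2$. The only change-points are now the active midpoints and the block boundaries. By A.5, a boundary has energy at least $\sqrt T/128\ge\Gamma$. Steps 2 and 3 apply with $J'=1$ and prove the last claim. $\square$
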